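# A Critical Batch Size for Clipped Soft Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Every estimate of a soft $Q$-function gives double-sided bounds on the optimal one, through the extrema of its Bellman residual. With function approximation, these extrema are taken over the minibatch and the targets are clipped accordingly. We determine how large the batch must be for learning to survive this substitution. For on-policy data and effective horizon $H$, the critical batch size is $H^2/(4e)+O(H)$, whatever the state space or the features. Larger batches are always stable, while every size from $2$ to $H^2/(4e)$ can diverge exponentially. We also find the exact order of the bias caused by noise, and the critical batch size for off-policy replay, below which even tabular learning can oscillate forever.

## 1 Introduction

Bounds on the optimal value function let a learning agent reject targets that cannot be correct. Adamczyk et al. (2024) showed that in entropy-regularized reinforcement learning (RL) such bounds are always available, since the agent's current estimate supplies them. They proved that clipping the Bellman operator to valid bounds preserves its convergence, and they observed faster training.

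The bounds involve the infimum and supremum of the Bellman residual over all state-action pairs. With function approximators, the authors substitute the minimum and maximum over the current batch. Their Theorem 2 supports this choice: for Lipschitz problems in dimension $d$, a uniformly drawn batch of order $\varepsilon^{-d}$ gives bounds that hold up to a slack $\varepsilon$ in the residual.

Practical batches are neither uniform nor exponentially large. Their bounds will sometimes be false, and a false bound alters the estimate from which the next bound is computed. How large must the batch be for this feedback to be harmless? **We show that for on-policy data the answer depends only on the horizon, and we compute it with its leading constant.**

**Main contributions**

1. A sharp stability threshold, $H^2/(4e)+O(H)$, for on-policy soft $Q$-learning with any approximator whose last layer is linear.
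2. Matching bounds of order $H^{3/2}\sigma/b$ on the bias in policy evaluation, for batch size $b$ and noise level $\sigma$.
3. A threshold of order $(\log H)/\mu_{\min}$ for tabular off-policy replay, where $\mu_{\min}$ is the smallest sampling probability.

## 2 Preliminaries

We consider a Markov decision process (MDP) with state-action pairs $x=(s,a)$, bounded and possibly random rewards, discount factor $\gamma\in(0,1)$, inverse temperature $\beta$ and prior policy $\pi_0$. Write
$$H=(1-\gamma)^{-1},\qquad c=\gamma H=H-1 .$$
A bounded function $Q$ has state value $V(s)=\beta^{-1}\log\mathbb E_{a\sim\pi_0}e^{\beta Q(s,a)}$, Boltzmann policy $\pi_Q\propto\pi_0e^{\beta Q}$, backup $BQ(x)=\mathbb E[r+\gamma V(s')\mid x]$ and residual $\Delta=BQ-Q$. Theorem 1 of Adamczyk et al. (2024) states that
$$BQ+c\inf\Delta\le Q^*\le BQ+c\sup\Delta . \tag{1}$$

**The clipped update.** A batch consists of $b$ independent transitions $(x_i,r_i,s_i')$ with $x_i\sim\mu$. Their temporal difference (TD) errors are $\delta_i=r_i+\gamma V(s_i')-Q(x_i)$. Hard clipping projects the target $r_i+\gamma V(s_i')$ onto the batch version of (1), the interval
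$$r_i+\gamma V(s_i')+c\,[\min_j\delta_j,\ \max_j\delta_j].$$
The clipped target is therefore $r_i+\gamma V(s_i')+cm$, where
$$m=\text{the point of }[\min_j\delta_j,\ \max_j\delta_j]\text{ closest to }0 .$$
This is the minmod function of numerical analysis. It is odd, positively homogeneous and 1-Lipschitz in the maximum norm, and it lies between $0$ and each $\delta_i$. The shift $cm$ can be very useful. If the MDP is deterministic and $Q-Q^*$ is constant, the clipped target equals $Q^*$ exactly.

Let $Q_t=w_t^\top\phi_t$ with $\|\phi_t(x)\|\le1$. The features may depend arbitrarily on the past, so they can be hidden layers trained by any method. The last layer follows
$$w_{t+1}=w_t+\frac{\alpha}{b}\sum_{i=1}^b(\delta_i+cm)\,\phi_t(x_i). \tag{2}$$
The same $Q_t$ supplies the targets and the bounds. For fixed $\phi$ and $\mu$, the *mean dynamics* are the small-step limit
$$\dot w=\mathbb E[(\delta_1+cm)\,\phi(x_1)]. \tag{3}$$

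**Stability.** A run of (2) is *on-policy* if each batch is drawn from a stationary distribution $\mu_t$ of $\pi_{Q_t}$. For such runs we assume
$$|r|+\beta^{-1}\mathrm{KL}\big(\pi_{Q_t}(\cdot|s')\,\|\,\pi_0(\cdot|s')\big)\le R .$$
With a uniform prior on finitely many actions, one can take $R=\sup|r|+\beta^{-1}\log|\mathcal A|$.

Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. We call $b$ *stable* if, in every on-policy run with sufficiently small $\alpha$, the time averages of $\mathbb E\|Q_t\|_{\mu_t}^2$ stay bounded. The *critical batch size* $b^*(\gamma)$ is the largest $b$ that is not stable.

## 3 Prior Work

For un-regularized MDPs, bounds of the form (1) go back to MacQueen (1966) and Porteus (1971). They require the exact residual at every state.

Several methods constrain learned values by bounds. The bounds come from observed returns (He et al., 2017; Chen et al., 2026), from the graph of stored transitions (Hoppe & Toussaint, 2020), or from solved tasks (Kim et al., 2022; Adamczyk et al., 2023). El Shar & Jiang (2020) prove tabular convergence for sampled bounds that are averaged over time. The closest work is Adamczyk et al. (2024), whose hard clipping rule we study. Their Proposition 1 assumes valid bounds, and their Theorem 2 concerns one fixed estimate. We know of no earlier analysis of learning with batch extrema.

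Without clipping, on-policy linear TD learning is stable (Tsitsiklis & Van Roy, 1997), while off-policy learning can diverge (Baird, 1995). We use the quadratic form behind the first result, which Liu & Olshevsky (2021) interpret through a Dirichlet form. Tracking the norm of the weights to obtain boundedness beyond linear policy evaluation follows Brandfonbrener & Bruna (2020) and Meyn (2024). The new ingredient is a sharp comparison between that quadratic form and the clipping term.

Relative $Q$-learning (Devraj & Meyn, 2022) also adds one scalar to all targets, but its scalar is linear in $Q$. Here it is an order statistic, so the batch size changes the mean dynamics themselves.

## 4 Results

For $b=1$, update (2) is the unclipped update with step $H\alpha$, and it is stable. Our main result describes the other batch sizes. With $n=b-1\ge1$, define
$$\kappa=\frac{cH}{4e\,n}+\frac{cH(H+3)}{n^2}+2c\sqrt H\,\exp\Big(-\frac{n}{2H+6}\Big).$$

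> **Theorem 1 (Critical batch size).**
>
> (a) If $\kappa<1$ and $\alpha\le(1-\kappa)/(8H^2)$, every on-policy run satisfies
> $$\frac1T\sum_{t<T}\mathbb E\|Q_t\|_{\mu_t}^2\le\frac{H\|w_0\|^2}{(1-\kappa)\alpha T}+\frac{3H^4R^2}{(1-\kappa)^2}.$$
>
> (b) Let $H\ge30$. There is a deterministic MDP with one action, zero rewards and one fixed feature that has the following property. For every $2\le b\le H^2/(4e)$, every sufficiently small $\alpha$ and every $w_0\ne0$, the on-policy run diverges exponentially, almost surely.
>
> Consequently $b^*(\gamma)=\dfrac{H^2}{4e}+O(H)$ as $\gamma\to1$.

The proof is in Appendix A. Part (a) needs no smoothness, mixing, coverage or bound on the dimension. In part (b), $Q^*=0$ is representable and unclipped learning converges to it.

The constant has a simple heuristic explanation. Suppose the TD error is $y>0$ except on a small fraction $q$ of the transitions, where it is $-J$. Stationarity makes the mean of $Q$ about $H(qJ-y)$. With probability about $e^{-bq}$ the batch misses the exceptional transitions, and all targets rise by about $Hy$. This pushes the weights outward at rate
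$$H^2y(qJ-y)e^{-bq}\le\tfrac14H^2q^2J^2e^{-bq}.$$
The ordinary TD update pulls them inward at rate about $qJ^2$. The ratio is largest at $q=1/b$, where it equals $H^2/(4eb)$. The work in the proof is to show that no other configuration does better to leading order.

At $\gamma=0.99$, every batch size from $2$ to $919$ is unstable, and $\kappa<0.84$ for $b\ge2000$. Adamczyk et al. (2024) use this discount factor with batches of $64$, $128$ and $512$. Our statement is a worst case and does not predict divergence on their benchmarks.

### 4.1 Accuracy under Noise

Noisy TD errors can all share a sign even at the solution, so clipping introduces a bias. To isolate it, we consider soft evaluation of a fixed policy $\pi$, for which $V(s)=\mathbb E_{a\sim\pi}[Q(s,a)-\beta^{-1}\log(\pi/\pi_0)]$. The features are fixed and $\mu$ is stationary for $\pi$.

Let $Q^\circ=w^{\circ\top}\phi$ be a fixed point of unclipped TD learning, so that its TD error $\xi$ satisfies $\mathbb E[\xi\phi]=0$. Assume $|\xi|\le\sigma$ and $\mathbb E\xi=0$. The last condition holds if $Q^\circ$ is the true value function, or if the features span the constants.

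> **Theorem 2 (Bias).**
>
> (a) If $b\ge12H^2+2$, every solution of (3) satisfies
> $$\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|Q_t-Q^\circ\|_\mu^2\,dt\Big)^{1/2}\le\frac{2H^{3/2}\sigma}{b-2}.$$
>
> (b) If $b\ge H\ge30$, there is a two-state problem in which $Q^\circ$ is the true value function and the solution started at $w^\circ$ satisfies
> $$\liminf_{t\to\infty}\|Q_t-Q^\circ\|_\mu\ge\frac{H^{3/2}\sigma}{28\,b}.$$

The proof is in Appendix B. Together with the example of Theorem 1(b), it shows that for $H\ge30$ the smallest $b\ge2$ guaranteeing error $\varepsilon$ is
$$\Theta\big(H^2+H^{3/2}\sigma/\varepsilon\big).$$
Accurate learning thus needs only order $1/\varepsilon$ samples per batch in any dimension, with one next state per sample.

### 4.2 Extension to Off-Policy Replay

Off-policy learning with features can diverge even without clipping, so we turn to tables. Consider soft $Q$-learning on a finite MDP with any replay distribution satisfying $\mu_{\min}=\min_x\mu(x)>0$. Equation (3) becomes
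$$\dot Q(x)=\mu(x)\,\mathbb E[\delta_1+cm\mid x_1=x]. \tag{4}$$
Without the term $cm$, every solution converges to $Q^*$. Let $\sigma$ bound the magnitude of the TD errors of $Q^*$.

> **Theorem 3 (Off-policy threshold).**
>
> (a) For $b\ge2$, every solution of (4) satisfies
> $$\limsup_{t\to\infty}\|Q_t-Q^*\|_\infty\le H\sigma\min\Big\{1,\ \frac{2\log(eH)}{(b-1)\mu_{\min}}\Big\}.$$
>
> (b) Let $H\ge30$ and $\sigma>0$, and let $M\ge64$ be an integer. There are an MDP with $Q^*=0$ and a replay distribution with $\mu_{\min}=1/M$ that have the following property. For every $2\le b\le(\log H)/(10\mu_{\min})$, the solution from any nonzero constant table approaches a periodic orbit. On that orbit, one entry of $Q$ swings above $H\sigma/2$ and below $-H\sigma/2$.

The proof is in Appendix C. In deterministic MDPs $\sigma=0$, so every batch size gives convergence. With noise, the batch size needed to bring the error below $H\sigma/2$ is $\Theta((\log H)/\mu_{\min})$. No batch size works for all tabular problems.

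## 5 Discussion

On-policy, bounds computed from a batch need not be valid for clipping to be safe. Stationarity limits how misleading a batch can be, and order $H^2$ samples suffice. Off-policy that protection is lost, and in the worst case the batch must cover the table.

The analysis also suggests a remedy for small batches. Replace $c$ in (2) by $\min\{c,(b-2)/(12H)\}$. Lemma D with $\sigma=0$ can then replace Lemma C, and Theorem 1(a) holds with $\kappa=1/2$ for every $b\ge3$.

We have assumed independent samples and a single network, and Theorems 2 and 3 concern the mean dynamics. Slowly updated target networks, the $\ell_1$ soft clipping loss, and the coefficient of $H$ in $b^*(\gamma)$ remain open.

## A Proofs for the Critical Batch Size

### A.1 The Drift Inequality

Call a pair $(u,u')$ of bounded real random variables *balanced* if $\mathbb EG(u')\le\mathbb EG(u)$ for every convex $G$. This implies $\mathbb Eu'=\mathbb Eu$. The property is preserved by negating both variables or adding the same constant to both.

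If $\mu$ is stationary for $\pi$ and $f$ is bounded, Jensen's inequality shows that
$$u=f(x),\qquad u'=\mathbb E_{a'\sim\pi}f(s',a')$$
form a balanced pair. This is our only use of on-policy sampling. For a balanced pair, put
$$\zeta=\gamma u'-u,\qquad D=-\mathbb E[u\zeta].$$
We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

> **Lemma A.** A balanced pair satisfies
> $$\mathbb E\zeta=-\mathbb Eu/H,\quad \mathbb Eu^2\le HD,\quad \mathbb E\zeta^2\le2D,\quad \mathbb E|u\zeta|\le\sqrt H\,D,\quad \mathbb E[u_+(u-\gamma u')]\le D .$$

*Proof.* The first claim follows from $\mathbb Eu'=\mathbb Eu$. Since $\mathbb Eu'^2\le\mathbb Eu^2$, Cauchy–Schwarz gives $\mathbb E[uu']\le\mathbb Eu^2$, and hence the second. Next,
$$2D=\mathbb E\zeta^2+\mathbb Eu^2-\gamma^2\mathbb Eu'^2\ge\mathbb E[\zeta^2+u^2/H]\ge2\,\mathbb E|u\zeta|/\sqrt H,$$
which gives the third and fourth. Finally,
$$D-\mathbb E[u_+(u-\gamma u')]=\mathbb Eu_-^2+\gamma\mathbb E[u_-u']\ge\mathbb Eu_-^2-\gamma\mathbb E[u_-u'_-]\ge0,$$
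by Cauchy–Schwarz and the convexity of $t\mapsto t_-^2$. ∎

We next reduce a batch to a single sample. Let $(u_i,\delta_i)_{i\le b}$ be independent copies of a bounded pair $(u,\delta)$. Define
$$\Psi(y)=\mathbb E[u\min(\delta_+,y)],\qquad q(y)=\mathbb P(\delta<y),\qquad Y=\min_{i\ge2}\delta_i .$$
Since $m_+=\min_i(\delta_i)_+$, conditioning on $Y$ gives
$$\mathbb E[u_1m_+]=\mathbb E[\Psi(Y);\,Y>0]. \tag{5}$$
If $\delta_i$ is generated from a uniform variable $U_i$ by its quantile function, then $q(\delta_i)\le U_i$. Hence $q(Y)$ is stochastically dominated by the minimum $U$ of $n=b-1$ independent uniform variables. In particular,
$$\mathbb P(q(Y)>t)\le e^{-nt},\qquad \mathbb E\,q(Y)^2\le2/n^2. \tag{6}$$

The next lemma supplies the sharp constant.

> **Lemma B.** Let $(u,u')$ be balanced and let $\delta=\zeta$. For $y>0$, put $q=q(y)$ and $q_0=\mathbb P(\zeta\le0)$. If $(H+3)q<1$, then
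> $$\Psi(y)\le\frac{Hq_0D}{4\,(1-(H+3)q)} .$$

*Proof.* We may assume $\Psi(y)>0$. The pair $\tilde u=u+Hy$, $\tilde u'=u'+Hy$ is balanced, and $\tilde u-\gamma\tilde u'=y-\zeta$. Set
$$v=\tilde u_+,\qquad v'=\tilde u'_+,\qquad \ell=v-\gamma v',\qquad S=\mathbb E\ell .$$
Since $\mathbb Ev'\le\mathbb Ev$, we have $\mathbb Ev\le HS$.

*Step 1: bounding $\Psi$ by $S$.* The variable $h=\min(\zeta_+,y)$ lies in $[0,y]$ and has mean at least $y(1-q)$. Thus
$$\Psi(y)=\mathbb E[\tilde uh]-Hy\,\mathbb Eh\le Hy\big(S-y(1-q)\big)\le\frac{HS^2}{4(1-q)}. \tag{7}$$
Since $\Psi(y)>0$, this also shows that $y<S/(1-q)$.

*Step 2: the energy of $v$.* Using $v'\ge\tilde u'$, then Lemma A for the shifted pair, we get
$$\mathbb E[v\ell]\le\mathbb E[\tilde u_+(\tilde u-\gamma\tilde u')]\le\mathbb E[(u+Hy)(y-\zeta)]=D+2y\,\mathbb Eu+Hy^2 .$$
Moreover $\mathbb Eu\le\mathbb Ev-Hy\le H(S-y)$. Therefore
$$\mathbb E[v\ell]\le D+2HyS-Hy^2\le D+HS^2 .$$

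*Step 3: bounding $S$.* For $\lambda>0$,
$$2\lambda S=\mathbb E[v\ell]+\mathbb E[(2\lambda-v)_+\ell]-\mathbb E[(v-2\lambda)_+\ell].$$
Let $G(t)=\frac12(t-2\lambda)_+^2$. By convexity,
$$(v-2\lambda)_+\ell\ge G'(v)(v-v')\ge G(v)-G(v')=G(\tilde u)-G(\tilde u').$$
So the last expectation is nonnegative.

For the middle one, note that $\ell\le v$ and $\ell\le(y-\zeta)_+$. The integrand $(2\lambda-v)_+\ell$ is therefore at most $\lambda^2$ on $\{\zeta\le0\}$, at most $2\lambda y$ on $\{0<\zeta<y\}$, and at most $0$ elsewhere. It follows that
$$2\lambda(S-yq)\le D+HS^2+\lambda^2q_0\qquad\text{for all }\lambda>0 .$$
By Step 1, $S-yq\ge S(1-2q)/(1-q)>0$. Optimizing over $\lambda$ gives
$$S^2\Big(\frac{1-2q}{1-q}\Big)^2\le q_0(D+HS^2).$$
Since $(1-2q)^2\ge(1-q)(1-3q)$ and $q_0\le q$, we obtain
$$\frac{S^2}{1-q}\big(1-(H+3)q\big)\le q_0D .$$
Substituting this in (7) completes the proof. ∎

> **Lemma C.** If $(u,u')$ is balanced and $\delta=\zeta$, then $c\,\mathbb E[u_1m]\le\kappa D$.

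*Proof.* Negating the pair changes neither side, so assume $\mathbb P(\zeta<0)\le1/2$. The variable $m_-$ is at most $|\zeta_1|$, and it vanishes unless $\zeta_2,\dots,\zeta_b$ are all negative. Lemma A gives
$$\mathbb E[|u_1|m_-]\le2^{-n}\sqrt H\,D\le e^{-n/(2H+6)}\sqrt H\,D .$$

For $m_+$ we use (5). If $(H+3)q(y)\le1/2$, then Lemma B and the inequality $(1-z)^{-1}\le1+2z$ on $[0,\frac12]$ give
$$\Psi(y)\le\tfrac14HD\big(q_0+2(H+3)q(y)^2\big).$$
For other $y$ we use $\Psi(y)\le\mathbb E|u\zeta|\le\sqrt H\,D$. Also,
$$q_0\,\mathbb P(Y>0)=q_0(1-q_0)^n\le\frac1{en}.$$
Combining these estimates with (6),
$$\mathbb E[u_1m_+]\le D\Big(\frac{H}{4en}+\frac{H(H+3)}{n^2}+\sqrt H\,e^{-n/(2H+6)}\Big).$$
Add the bound for $m_-$ and multiply by $c$. ∎

### A.2 Stability above the Threshold

*Proof of Theorem 1(a).* Condition on the past, and let $u=Q_t(x)$ and $u'=\mathbb E_{a'\sim\pi_{Q_t}}Q_t(s',a')$. This pair is balanced. Since $V(s')=u'-\beta^{-1}\mathrm{KL}(\pi_{Q_t}\|\pi_0)$, we have $|\delta_i-\zeta_i|\le R$.

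Replacing each $\delta_i$ by $\zeta_i$ changes $\delta_1+cm$ by at most $(1+c)R=HR$. With $\rho=1-\kappa$, Lemmas A and C give
$$\mathbb E[u_1(\delta_1+cm)]\le-\rho D+H^{3/2}R\sqrt D\le-\tfrac34\rho D+H^3R^2/\rho .$$
Since $|\delta_i+cm|\le H|\delta_i|$,
$$\mathbb E\|w_{t+1}-w_t\|^2\le\alpha^2H^2\,\mathbb E\delta_1^2\le\alpha^2H^2(4D+2R^2)\le\alpha\big(\tfrac12\rho D+\tfrac14R^2\big).$$
Expanding $\|w_{t+1}\|^2$ and using $D\ge\|Q_t\|_{\mu_t}^2/H$ yields
$$\mathbb E\|w_{t+1}\|^2\le\|w_t\|^2-\frac{\alpha\rho}{H}\|Q_t\|_{\mu_t}^2+\frac{3\alpha H^3R^2}{\rho}.$$
Take total expectations and sum over $t<T$. ∎

To obtain the upper bound on $b^*$, suppose $n\ge H^2/(4e)$. The second term of $\kappa$ is at most $4H^3/n^2\le16eH/n$. Since $e^{-z}\le z^{-5/2}$ for $z>0$, the third is at most
$$2H^{3/2}(8H/n)^{5/2}\le2\cdot8^{5/2}(4e)^{3/2}\,H/n .$$
Thus $\kappa\le(H^2/(4e)+CH)/n$ for an absolute constant $C$. Every $b>H^2/(4e)+CH+1$ is therefore stable.

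### A.3 Divergence below the Threshold

*Proof of Theorem 1(b).* Let $N=\lfloor H^2/(4e)\rfloor$. Take the cycle on $\{0,\dots,N-1\}$ with transitions $j\to j-1$ modulo $N$, one action and zero rewards. The uniform distribution is stationary. Define
$$f_j=A\gamma^j-H,\qquad A=\frac{2N}{1-\gamma^N},\qquad \phi=f/\|f\|_\infty .$$
The mean of $f$ is $H$. For $Q=f$, the TD error is $1$ at every $j\ne0$ and $1-2N$ at $j=0$.

Since $H\ge30$, the ratio $z=N/H$ is at least $5/2$. Using $\gamma^N\le e^{-z}$,
$$A-2N\le\frac{2Hz}{e^z-1}\le\frac H2,\qquad\text{so}\qquad 0<f_0\le2N-\frac H2 .$$

We have $m=1$ if the batch avoids state $0$, $m=1-2N$ if it contains only state $0$, and $m=0$ otherwise. With $P=(1-1/N)^{b-1}$, the drift $F=\mathbb E[f(x_1)(\delta_1+cm)]$ is
$$\begin{aligned}
F&=H-2f_0+cP\Big(H-\frac{f_0}N\Big)-cf_0(2N-1)N^{-b}\\
&\ge2H-4N+P(H-1)(H-2)-4HN^{2-b}.
\end{aligned}$$
For $3\le b\le N$ we have $P\ge(1-1/N)^{N-1}\ge1/e$ and $4N\le H^2/e$. Hence $F\ge H(2-3/e-4/N)>0$. For $b=2$ we have $P\ge0.9$, and so $F\ge(0.9-1/e)H^2-4.7H>0$.

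Because $m$ is odd and homogeneous, (2) reads $w_{t+1}=(1+\alpha Z_t)w_t$. The $Z_t$ are bounded, independent and identically distributed, with mean $F/\|f\|_\infty^2>0$. For small $\alpha$, the factors are positive and $\mathbb E\log(1+\alpha Z_t)>0$. The strong law of large numbers shows that $|w_t|$ grows exponentially almost surely. The mean dynamics $\dot w=Fw/\|f\|_\infty^2$ diverge as well. ∎

## B Error Analysis under Noise

> **Lemma D.** Let $(u,u')$ be balanced, and let $\delta=\zeta+\xi$ with $\mathbb E\xi=0$ and $|\xi|\le\sigma$. For $b\ge3$,
> $$\mathbb E[u_1m]\le\frac{6HD}{b-2}+\frac{2H\sigma^2}{(b-2)^2}.$$

*Proof.* Fix $y>0$ with $q=q(y)<1$. The variable $y-\min(\delta_+,y)$ lies in $[0,y]$ and vanishes outside $\{\delta<y\}$. Cauchy–Schwarz and Lemma A give
$$\Psi(y)\le y\big(\mathbb Eu+\sqrt{qHD}\big)$$
and
$$\mathbb Eu=-H\,\mathbb E\delta\le H\big(\mathbb E(y-\delta)_+-y\big)\le H\big(q\sigma+\sqrt{2qD}-y(1-q)\big).$$
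Combining these and maximizing the resulting quadratic in $y$,
$$\Psi(y)\le Hy\big(q\sigma+(1+\sqrt2)\sqrt{qD}-y(1-q)\big)\le\frac{H(q^2\sigma^2+6qD)}{2(1-q)}.$$
The right side is nonnegative and increasing in $q$. In (5) we may therefore replace $q(Y)$ by $U$, the minimum of $n$ uniform variables. Since
$$\mathbb E\frac U{1-U}=\frac1{n-1},\qquad \mathbb E\frac{U^2}{1-U}=\frac2{n^2-1},$$
we obtain $\mathbb E[u_1m_+]\le3HD/(b-2)+H\sigma^2/(b-2)^2$. Negating $u$, $u'$ and $\xi$ gives the same bound for $-\mathbb E[u_1m_-]$. ∎

*Proof of Theorem 2(a).* Use the balanced pair generated by $f=Q_t-Q^\circ$. Then $\delta=\zeta+\xi$ and $\mathbb E[u\xi]=0$. By Lemma D and $b-2\ge12H^2$,
$$\frac{d}{dt}\,\tfrac12\|w-w^\circ\|^2=-D+c\,\mathbb E[u_1m]\le-\frac D2+\frac{2H^2\sigma^2}{(b-2)^2}.$$
Integrate and use $\|Q_t-Q^\circ\|_\mu^2\le HD$. ∎

*Proof of Theorem 2(b).* Take two states, each with one action and a self-loop, and let $\mu=(1-p,p)$ with $p=1/(4H)$. In either state the reward is $-\sigma$ with probability $1/b$ and $\eta=\sigma/(b-1)$ otherwise. Its mean is zero, so $Q^\circ=0$.

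Let $Q=\theta f$ with $f=(1,-H)$. Normalizing this feature only rescales time. We have $\mathbb Ef\ge1/2$ and $H/4\le\mathbb Ef^2\le H$.

For $0\le\theta\le H\eta/2$, the TD errors in the two states are $r-\theta/H$ and $r+\theta$. Both have the sign of $r$. Hence $m=0$ unless all rewards in the batch agree, which leaves two cases.

- All rewards equal $\eta$ with probability at least $1/3$. Then $m=\eta-\theta/H\ge\eta/2$, unless every sample is in the second state. That exception has probability $p^b$ and increases $m$ by at most $H\eta$.
- All rewards equal $-\sigma$ with probability $b^{-b}$. Then $|m|\le2b\eta$.

Rewards and states are independent, so
$$\mathbb E[f(x_1)m]\ge\eta\big(\tfrac1{12}-H^2p^b-2Hb^{1-b}\big)\ge\eta/13 .$$
On this interval the drift of $\theta$ is therefore at least
$$c\eta/13-\theta\,\mathbb Ef^2/H\ge H\eta/14-\theta .$$
The solution from $\theta=0$ has $\liminf\theta\ge H\eta/14$. Since $\|Q\|_\mu\ge\theta\sqrt H/2$, the claim follows. ∎

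## C Proofs for Off-Policy Replay

*Proof of Theorem 3(a).* Put $k=(b-1)\mu_{\min}$ and $v=\|Q-Q^*\|_\infty/H$. Suppose that
$$v>\sigma\min\{1,\ 2\log(eH)/k\}.$$
Let $x$ satisfy $Q(x)-Q^*(x)=Hv$. The case of the opposite sign is symmetric.

The map $Q\mapsto V$ is 1-Lipschitz in the maximum norm. A transition from $x$ therefore has $\delta\le\xi-v$, where $\xi$ is its TD error under $Q^*$ and has mean zero. Let $q=\mathbb P(\xi\le v\mid x)$. Each other sample in the batch has a nonpositive TD error with probability at least $\mu_{\min}q$. Hence
$$\mathbb E[\delta_1+cm\mid x_1=x]\le-v+c\,e^{-kq}\,\mathbb E[(\xi-v)_+\mid x].$$
If $v\ge\sigma$, the last term vanishes. Otherwise,
$$0\le\mathbb E[(\xi-v)_+\mid x]=\mathbb E[(v-\xi)_+\mid x]-v\le q(\sigma+v)-v\le q\sigma .$$
This implies $q\ge v/(2\sigma)\ge\log(eH)/k$. The function $qe^{-kq}$ decreases for $q\ge1/k$, so the last term is at most $cv/(2eH)\le v/2$.

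In both cases $\dot Q(x)\le-\mu_{\min}v/2$. Thus $\|Q-Q^*\|_\infty$ decreases exponentially whenever it exceeds the stated bound. ∎

For part (b) we use the Poincaré–Bendixson theorem (Hartman, 1964, Ch. VII). For a Lipschitz planar vector field, if a bounded forward trajectory has no equilibrium in its limit set, then that limit set is a periodic orbit. Every periodic orbit encloses an equilibrium.

*Proof of Theorem 3(b).* By scaling, take $\sigma=1$. The MDP has one action, a hub, and $M-8$ leaves. The hub returns to itself with reward $\pm1$, each with probability $1/2$. Each leaf moves to the hub with reward $0$. Thus $Q^*=0$. Give the hub sampling probability $8/M$ and each leaf probability $1/M$.

Tables that are constant on the leaves form an invariant plane, with coordinates
$$X=Q(\text{hub})/H,\qquad z=\gamma Q(\text{hub})-Q(\text{leaf}).$$
The TD error is $z$ at a leaf and $\pm1-X$ at the hub. Let $F_h$ and $F_l$ be the conditional means of $\delta_1+cm$ at the hub and at a leaf. After rescaling time by $M$, equation (4) becomes
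$$\dot X=8F_h/H,\qquad \dot z=8\gamma F_h-F_l .$$
This field is Lipschitz and odd. Define
$$P=(1-4/M)^{b-1},\qquad P_0=(4/M)^{b-1},\qquad g=cP .$$
Since $M\ge64$, we have $P_0\le P/15$ and $P\ge e^{-5b/M}\ge H^{-1/2}$. Hence $g\ge5$.

*Step 1: the origin repels.* On the square $|X|,|z|\le1/2$, the two hub errors have opposite signs and magnitudes at least $|z|$. Enumerating the batches whose errors share a sign gives
$$F_l=(1+g)z,\qquad F_h=-(1+cP_0)X+\tfrac12c(P-P_0)z .$$
The field is linear there. Its determinant is $8(1+cP_0)(1+g)/H>0$, and its trace is
$$4\gamma c(P-P_0)-(1+g)-8(1+cP_0)/H\ge3.6g-1.2g-0.1g>0 .$$
Both eigenvalues have positive real part. So no nonzero trajectory stays in the square forever or has the origin in its limit set.

*Step 2: no nonzero trajectory stays in the strip $|X|\le1/2$.* Suppose one does. By Step 1 it reaches $|z|\ge1/2$, and by symmetry we may assume $z\ge1/2$. In that part of the strip, positive errors are at least $1/2$ and negative errors are at least $-3/2$. Therefore
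$$F_h\ge-\tfrac12+\tfrac14cP-\tfrac34cP_0\ge g/10 .$$
On the segment $z=1/2$ we have $\dot z\ge0.8\gamma g-(1+g)/2>0$. So $z$ remains at least $1/2$, and $\dot X\ge0.8g/H$ from then on. This contradicts $|X|\le1/2$.

*Step 3: the limit set.* The drift $F_l$ has the strict sign of $z$, so an equilibrium has $z=0$. On that line, $F_h=-(1+cP_0)X$ for $|X|<1$. For $|X|\ge1$, neither hub error has the sign of $X$, so $F_h$ again has the strict sign of $-X$. The origin is therefore the only equilibrium.

Trajectories are bounded by part (a). By Step 1 and the Poincaré–Bendixson theorem, each nonzero trajectory approaches a periodic orbit $\Gamma$ enclosing the origin. Since the field is odd, $-\Gamma$ is also such an orbit. Two distinct such orbits are strictly nested and cannot enclose equal areas, so $\Gamma=-\Gamma$. By Step 2, $\Gamma$ contains points with $X>1/2$ and points with $X<-1/2$. ∎
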